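# B-Stationarity with Nonunique Lower-Level Multipliers for a Smoothing Continuation Method with Rotating Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze limits of second-order stationary points of the Fischer-Burmeister smoothing of a mathematical program with equilibrium constraints (MPEC). Each complementarity pair has its own smoothing parameter, and the pairs take turns at having by far the largest one. For tame data, such as analytic data, and under the linear independence constraint qualification, the limit is B-stationary without the asymptotic weak nondegeneracy required by Fukushima and Pang. The main result concerns constraints that are the KKT conditions of a lower-level problem with a bounded set of multipliers. It needs in addition a constant rank condition and a one-sided nondegeneracy condition, both automatic when the multiplier is unique. The limit of the primal variables is then strongly stationary with *every* lower-level multiplier, and hence B-stationary for the underlying two-level problem. With a common smoothing parameter, the first conclusion fails for a quadratic problem and the second for a linear one.

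**Keywords:** Equilibrium constraints, bilevel programming, B-stationarity, smoothing, nonunique multipliers, o-minimal structure.

**AMS subject classification:** 90C30, 90C33

## 1 Introduction

The subject of this paper is the program with complementarity constraints

$$\begin{array}{lll} \text{P:} & \text{minimize} & f(z) \\ & \text{subject to} & G(z) \geq 0, \quad H(z) \geq 0, \quad G(z)^T H(z) = 0, \\ & & g(z) \leq 0, \quad h(z) = 0, \end{array}$$

whose data $f:\Re^n\to\Re$, $G,H:\Re^n\to\Re^m$, $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$ are of class $C^2$. Such a program usually stands in for a two-level problem, whose lower level has been replaced by its Karush-Kuhn-Tucker (KKT) conditions. The lower-level multipliers are then among the variables of P.

Fukushima and Pang [6, Theorem 3.1] proved that a limit of second-order stationary points of smoothed versions of P is B-stationary for P. They assumed the linear independence constraint qualification (LICQ) and asymptotic weak nondegeneracy, which asks that $G_i$ and $H_i$ have the same order whenever both tend to zero. Later analyses of relaxation, penalty and smoothing methods use that assumption, nonvanishing biactive multipliers, or further conditions on the sequence [8, 10, 11, 14, 15]. Recent methods avoid such assumptions by taking combinatorial steps [1, 13].

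These results are statements about P. If the lower-level multiplier is not unique, even a local minimizer of P need not solve the two-level problem locally, because all the multipliers have to be examined. This was shown by Dempe and Dutta [3]; see [4] for a study of global and local minimizers of a regularization in this context. In Example 3.1 below, every hypothesis of [6] holds and the smoothing converges to a point where the true objective has slope $-1$.

We address both difficulties by changing only the way in which the smoothing parameters tend to zero. It suffices to give one pair the parameter $\tau_k$ and all other pairs $\tau_k^4$, and to rotate the distinguished pair. Under the LICQ we then prove two theorems.

- For tame data, asymptotic weak nondegeneracy can be deleted (Theorem 3.1).
- Suppose also that the set of lower-level multipliers is bounded, and that a constant rank condition and a one-sided nondegeneracy condition hold. Then the limit is B-stationary for the two-level problem itself, and the computed lower-level multipliers need not converge (Theorem 3.2). For general $C^2$ data this remains true if the distinguished pair is asymptotically weakly nondegenerate.

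Examples show that neither conclusion holds with a common parameter, and that the second also fails for the relaxation of Scholtes [14]. They also show that neither tameness nor the one-sided condition can simply be omitted.

Separate parameters for the pairs were used, with a different update rule, in the relaxation scheme of [2]. The test direction in Lemma 3.3 comes from [6]. Curve selection, which enters Lemma 3.4, is an established tool for central paths; see [7].

**Notations:** The columns of $\nabla h(z)$ are the gradients of the components of $h$. For a matrix $A$ and an index set $\mathcal S$, $A_{\mathcal S}$ consists of the columns indexed by $\mathcal S$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

For a feasible point $\bar z$ of P, put

$$\bar\beta\equiv\{\,i \mid G_i(\bar z)=H_i(\bar z)=0\,\},\qquad \bar{\mathcal I}\equiv\{\,l\mid g_l(\bar z)=0\,\}.$$

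The indices in $\bar\beta$ are called *biactive*. The *LICQ* holds at $\bar z$ if those components of $G,H,g,h$ that vanish at $\bar z$ have linearly independent gradients there. Let

$$L(z,v,w,\lambda,\mu)\equiv f(z)-v^TG(z)-w^TH(z)+\lambda^Tg(z)+\mu^Th(z).$$

A *multiplier of* P *at* $\bar z$ is a vector $(v,w,\lambda,\mu)$ such that

$$\nabla_zL(\bar z,v,w,\lambda,\mu)=0,\quad v_iG_i(\bar z)=w_iH_i(\bar z)=0\ \ \forall i,\quad \lambda\ge0,\quad \lambda^Tg(\bar z)=0. \tag{1}$$

Under the LICQ there is at most one. The point $\bar z$ is *strongly stationary* if it has a multiplier with $v_i,w_i\ge0$ for all $i\in\bar\beta$. These are the KKT conditions of the relaxed problem in [6].

A feasible point of a minimization problem is *B-stationary* if the objective has a nonnegative derivative along every vector in the tangent cone of the feasible set. A strongly stationary point at which the LICQ holds is B-stationary for P; see [6, Proposition 2.1] and [12].

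We say that P is in *KKT form* if $z=(x,y)$ with $y\in\Re^m$, the functions $f,G,g$ depend on $x$ only, and

$$H(x,y)=y,\qquad h(x,y)=c(x)+A(x)y.$$

In this case we define

$$Y(x)\equiv\{\,y\ge0\mid c(x)+A(x)y=0,\ G(x)^Ty=0\,\}$$

and the *underlying problem*

$$\begin{array}{lll}\text{M:}&\text{minimize}&f(x)\\&\text{subject to}&g(x)\le0,\quad G(x)\ge0,\quad Y(x)\ne\emptyset.\end{array}$$

For instance, let $x=(\xi,\eta)$, and let the lower level minimize $F(\xi,\eta)$ over $\eta$ subject to $G(\xi,\eta)\ge0$. Take $c=\nabla_\eta F$ and $A=-\nabla_\eta G$. If the lower level is convex and satisfies a constraint qualification, then M is the optimistic bilevel program and $Y(x)$ is the set of lower-level multipliers. Variational inequality constraints are covered in the same way.

For a feasible point $\bar x$ of M we use the index sets

$$\begin{aligned}\mathcal S&\equiv\{\,i\mid y_i>0\text{ for some }y\in Y(\bar x)\,\},\\ \mathcal Z&\equiv\{\,i\mid G_i(\bar x)=0,\text{ and }y_i=0\text{ for some }y\in Y(\bar x)\,\}.\end{aligned}$$

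Since $Y(\bar x)$ is convex, it contains a point whose support is $\mathcal S$. The set $\mathcal Z$ is the union of the biactive sets of the points $(\bar x,y)$, $y\in Y(\bar x)$.

**Proposition 2.1** *Let* P *be in KKT form, let $\bar x$ be feasible for* M*, and let $Y(\bar x)$ be bounded.*

(a) *Suppose that $x^k\to\bar x$, $y^k\ge0$, $h(x^k,y^k)=0$ and $G_i(x^k)y_i^k\to0$ for all $i$. Then $\{y^k\}$ is bounded, and its accumulation points lie in $Y(\bar x)$.*

(b) *If $(\bar x,y)$ is strongly stationary for every $y\in Y(\bar x)$, then $\bar x$ is B-stationary for* M.

**Proof.** (a) If $\|y^k\|\to\infty$ along a subsequence, an accumulation point $e$ of $y^k/\|y^k\|$ along it satisfies $e\ge0$, $A(\bar x)e=0$ and $G(\bar x)^Te=0$. It is therefore a nonzero recession direction of $Y(\bar x)$, which is impossible. The rest follows by continuity.

(b) Let $x^k\to\bar x$ be feasible for M, with $(x^k-\bar x)/\sigma_k\to d$ and $\sigma_k\downarrow0$. Choose $y^k\in Y(x^k)$. By (a) we may assume $y^k\to y\in Y(\bar x)$. Fix in $L$ a multiplier that makes $(\bar x,y)$ strongly stationary.

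For large $k$, the products $v_iG_i(x^k)$ and $w_iy_i^k$ are nonnegative if $i$ is biactive at $(\bar x,y)$, and zero otherwise. Hence $f(x^k)\ge L(x^k,y^k)$. The function $L(\bar x,\cdot)$ is affine with zero gradient, so it is identically $f(\bar x)$. Since $\nabla_xL(\bar x,y)=0$, the mean value theorem gives

$$f(x^k)-f(\bar x)\ge L(x^k,y^k)-L(\bar x,y^k)=o(\|x^k-\bar x\|).$$

Thus $\nabla f(\bar x)^Td\ge0$. □

We call the data *tame* at a point if their restrictions to some ball around it are definable in one o-minimal structure on the real field [5]. Real analytic data are tame at every point. So are $C^2$ data composed of semialgebraic functions, exponentials and logarithms. Sets and functions described by first-order formulas in definable ones are again definable; this includes derivatives and inverse functions. We need the curve selection and monotonicity theorems [5, Section 4].

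**Proposition 2.2** (a) *If $\Sigma$ is definable and $\bar\sigma\in\operatorname{cl}\Sigma\setminus\Sigma$, there is a definable map $\sigma:(0,1)\to\Sigma$ with $\sigma(t)\to\bar\sigma$ as $t\downarrow0$.*

(b) *A definable function $\psi:(0,1)\to\Re$ is $C^1$, and either constant or strictly monotone, on some interval $(0,t_0)$.*

By (b), each of $\psi$, $\psi'$ and $t\psi'$ has constant sign near $0$ and a limit in $[-\infty,\infty]$. This has two consequences near $0$:

$$\begin{aligned}\psi(t)=O(t)\quad&\Longrightarrow\quad\psi'\text{ is bounded},\\ \psi\text{ is bounded}\quad&\Longrightarrow\quad|\psi'|\text{ is integrable and }t\psi'(t)\to0.\end{aligned}\tag{2}$$

The first follows from the mean value theorem. In the second, monotonicity gives integrability, and integrability excludes a nonzero limit of $t\psi'$.

## 3 Main Results

As in [6], we smooth with Kanzow's function $\phi(a,b,\epsilon)=a+b-\sqrt{a^2+b^2+\epsilon}$ [9]. For $\epsilon>0$ it vanishes exactly when $a>0$, $b>0$ and $ab=\epsilon/2$. Given a *vector* $\varepsilon\in\Re^m$ with positive components, let $\Phi_i^\varepsilon(z)\equiv\phi(G_i(z),H_i(z),\varepsilon_i)$ and consider

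$$\begin{array}{lll}\mathrm P^\varepsilon\text{:}&\text{minimize}&f(z)\\&\text{subject to}&\Phi^\varepsilon(z)=0,\quad g(z)\le0,\quad h(z)=0.\end{array}$$

Let $\mathcal L^\varepsilon\equiv f-u^T\Phi^\varepsilon+\lambda^Tg+\mu^Th$. Let $\mathcal T(z)$ be the subspace orthogonal to the gradients of all constraints of $\mathrm P^\varepsilon$ that are active at $z$. For $\delta\ge0$, a feasible point $z$ of $\mathrm P^\varepsilon$ is a *$\delta$-second-order point* if there are $u,\mu$ and $\lambda\ge0$ with $\lambda^Tg(z)=0$ such that

$$\|\nabla_z\mathcal L^\varepsilon\|\le\delta,\qquad d^T\nabla_z^2\mathcal L^\varepsilon d\ge-\delta\|d\|^2\quad\forall d\in\mathcal T(z).$$

For $\delta=0$ and $\varepsilon_1=\dots=\varepsilon_m$ these are the conditions imposed in [6]. With such a point we associate

$$a_i\equiv G_i(z),\quad b_i\equiv H_i(z),\quad t_i\equiv\frac{\varepsilon_i}2,\quad v_i\equiv\frac{u_ib_i}{a_i+b_i},\quad w_i\equiv\frac{u_ia_i}{a_i+b_i}.$$

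**Lemma 3.1** *At a $\delta$-second-order point we have*

$$a_i,b_i>0,\quad a_ib_i=t_i,\quad \pi_i\equiv v_ia_i=w_ib_i\quad\forall i,\qquad\|\nabla_zL\|\le\delta.\tag{3}$$

*The equation $\nabla\Phi^\varepsilon_i(z)^Td=0$ is equivalent to $(b_i\nabla G_i+a_i\nabla H_i)^Td=0$. For $d\in\mathcal T(z)$,*

$$d^T\nabla_z^2L\,d+2\sum_{i=1}^m\pi_i\theta_i^2\ge-\delta\|d\|^2,\qquad\text{where }\ \theta_i\equiv\frac{\nabla G_i^Td}{a_i}=-\frac{\nabla H_i^Td}{b_i}.\tag{4}$$

**Proof.** At a zero of $\phi$ the square root equals $a+b$. There the gradient of $\phi$ in $(a,b)$ is $(b,a)/(a+b)$, and the quadratic form of its Hessian takes the value $-2ab/(a+b)$ at the vector $(a,-b)$; cf. [6, Lemma 3.1]. The assertions now follow from the chain rule. □

The next three lemmas share the following hypothesis.

**(H)** The point $z^k$ is a $\delta_k$-second-order point of $\mathrm P^{\varepsilon^k}$, where $\varepsilon^k\to0$ and $\delta_k\to0$. Moreover $z^k\to\bar z$, and the LICQ holds at $\bar z$.

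Here $\bar z$ is feasible for P by (3). Let $N(z)$ be the matrix with columns

$$\nabla G_i,\ \nabla H_i\ \ (i\in\bar\beta),\qquad H_i\nabla G_i+G_i\nabla H_i\ \ (i\notin\bar\beta),\qquad\nabla g_l\ \ (l\in\bar{\mathcal I}),\qquad\nabla h,$$

all evaluated at $z$. The LICQ says that $N(\bar z)$ has full column rank. Hence, for $z$ near $\bar z$, the matrix $N(z)$ has a continuous left inverse, and

$$\text{for every }r,\text{ the system }N(z)^Td=r\text{ has a solution with }\|d\|\le C\|r\|.\tag{5}$$

**Lemma 3.2** *Under* (H)*, problem* P *has a multiplier $(\bar v,\bar w,\bar\lambda,\bar\mu)$ at $\bar z$, and $(v^k,w^k,\lambda^k,\mu^k)$ converges to it.*

**Proof.** We omit the index $k$. By (3),

$$v_i\nabla G_i+w_i\nabla H_i=(\pi_i/t_i)(b_i\nabla G_i+a_i\nabla H_i).$$

Also $\lambda_l=0$ for $l\notin\bar{\mathcal I}$ and large $k$. So, up to an error of norm at most $\delta$, the vector $\nabla f(z)$ is a combination of the columns of $N(z)$. Its coefficients are $v_i,w_i$ for $i\in\bar\beta$, $\pi_i/t_i$ for $i\notin\bar\beta$, $-\lambda_l$ and $-\mu$. Applying the left inverse shows that they converge.

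For $i\notin\bar\beta$, it follows that $v_i=(\pi_i/t_i)b_i$ and $w_i=(\pi_i/t_i)a_i$ converge and that $\pi_i\to0$. Passing to the limit gives (1). □

We call the pair $i$ *asymptotically weakly nondegenerate* along a sequence if $a_i^k/b_i^k$ and $b_i^k/a_i^k$ are bounded on every subsequence on which $a_i^k+b_i^k\to0$. The assumption in [6] is that all pairs have this property.

**Lemma 3.3** *Assume* (H) *and let $i\in\bar\beta$.*

(a) *If $a_i^k=O(b_i^k)$, then $w_i^k\ge-C(\varepsilon_i^k)^{1/3}$ for large $k$.*

(b) *If the pair $i$ is asymptotically weakly nondegenerate, then $\bar v_i,\bar w_i\ge0$.*

**Proof.** We again omit $k$. By (5), choose $d$ with $\nabla G_i^Td=a_i$ and $\nabla H_i^Td=-b_i$, orthogonal to the other columns of $N(z)$, and with $\|d\|\le C(a_i+b_i)$. Then $d\in\mathcal T(z)$, $\theta_i=1$, and $\theta_l=0$ for $l\in\bar\beta\setminus\{i\}$. For $l\notin\bar\beta$, one of $a_l,b_l$ stays away from zero, so $|\theta_l|\le C\|d\|$. The multipliers are bounded, and (4) yields

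$$\pi_i\ge-C(a_i+b_i)^2.$$

Suppose that $a_i=O(b_i)$. Whenever $w_i<0$, this inequality gives $|w_i|\le Cb_i$. By (3) we also have $|w_i|=|v_i|t_i/b_i^2\le Ct_i/b_i^2$. Multiplying the square of the first bound by the second gives $|w_i|^3\le Ct_i$, which proves (a). Part (b) follows from (a) and its counterpart with $G_i$ and $H_i$ interchanged. □

Part (b) recovers the theorem of [6]. For tame data, the next lemma reaches the same conclusion for any pair whose parameter dominates the others.

**Lemma 3.4** *Assume* (H)*, let the data be tame at $\bar z$, and let $j\in\bar\beta$. Suppose that*

$$\delta_k=O(\varepsilon_j^k),\qquad\varepsilon_i^k=O(\varepsilon_j^k)\ \ \forall i,\qquad\varepsilon_i^k=O\big((\varepsilon_j^k)^3\big)\ \ \forall i\in\bar\beta\setminus\{j\}.$$

*Then $\bar v_j\ge0$ and $\bar w_j\ge0$.*

**Proof.** We first replace the sequence by a curve. Regard $a_i=G_i(z)$, $b_i=H_i(z)$ and $t_i=a_ib_i$ as functions of $z$, and fix a large constant $C_0$. Let $\Sigma$ be the set of all $(z,v,w,\lambda,\mu)$, with $z$ in a small ball around $\bar z$, that satisfy

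- $h(z)=0$, $g(z)\le0$, $\lambda\ge0$ and $\lambda^Tg(z)=0$;
- conditions (3) and (4) with $\delta=C_0t_j$;
- $t_i\le C_0t_j$ for all $i$, and $t_i\le C_0t_j^3$ for $i\in\bar\beta\setminus\{j\}$.

This set is definable. By Lemmas 3.1 and 3.2, the point $(\bar z,\bar v,\bar w,\bar\lambda,\bar\mu)$ lies in $\operatorname{cl}\Sigma\setminus\Sigma$, so it is the limit of a definable curve in $\Sigma$. Along the curve $t_j$ is positive and tends to zero, hence it is strictly monotone near the endpoint. We take $t\equiv t_j\in(0,t_0)$ as the parameter and denote derivatives in $t$ by primes.

After $t_0$ is reduced, all components of the curve and all $a_i$ are $C^1$ and monotone, the set of active inequalities $g_l$ is a fixed subset of $\bar{\mathcal I}$, and each $a_i-b_i$ has constant sign. The hypotheses and the conclusion are symmetric in $G_i$ and $H_i$. We may therefore assume $a_i\ge b_i$, and so $a_i^2\ge t_i$, for all $i$.

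By (2), all $t_i'$ are bounded. Applying (2) to $t_i^{1/3}$ gives

$$|t_i'|\le Ct_i^{2/3}\le Ca_i^{4/3}\qquad\text{for }i\in\bar\beta\setminus\{j\}.\tag{6}$$

The residual $\rho\equiv\nabla_zL$ is $O(t)$, so $\rho'$ is bounded as well.

Next we build a test vector from the velocity $z'$. By (5), choose for each $t$ a vector $s$ that is orthogonal to $\nabla g_l$ $(l\in\bar{\mathcal I})$ and to the columns of $\nabla h$, and satisfies

$$\nabla G_i^Ts=0,\quad\nabla H_i^Ts=t_i'/a_i\quad(i\in\bar\beta),\qquad(b_i\nabla G_i+a_i\nabla H_i)^Ts=t_i'\quad(i\notin\bar\beta).$$

By (6) and $t_j'=1$, we can do so with

$$\|s\|\le C/a_j\le Ct^{-1/2}.\tag{7}$$

Differentiating $a_ib_i=t_i$ gives $(b_i\nabla G_i+a_i\nabla H_i)^Tz'=t_i'$. Also $z'$ is orthogonal to the columns of $\nabla h$ and to the active $\nabla g_l$. Hence $d\equiv z'-s$ belongs to $\mathcal T(z)$. By (2) and (7), $t\|d\|$ is bounded.

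Write $Q\equiv\nabla_z^2L$, which is bounded along the curve. Differentiate $\rho=\nabla_zL$ and multiply by $d$. The terms with $\lambda'$ and $\mu'$ drop out, because $d\in\mathcal T(z)$ and $\lambda_l\equiv0$ for inactive $l$. We obtain

$$d^TQz'=d^T\rho'+\sum_i\theta_i(a_iv_i'-b_iw_i').$$

Differentiating $v_ia_i=w_ib_i$ gives

$$a_iv_i'-b_iw_i'=\pi_i\Big(\frac{b_i'}{b_i}-\frac{a_i'}{a_i}\Big)=\pi_i\Big(\frac{t_i'}{t_i}-\frac{2a_i'}{a_i}\Big).$$

Insert these identities into (4), using $\theta_i=(a_i'-\nabla G_i^Ts)/a_i$ and $\pi_i=w_ib_i$. The result is

$$-C_0t\|d\|^2\le d^T\rho'-d^TQs+\sum_i\frac{w_i\theta_i}{a_i}\big(t_i'-2b_i\nabla G_i^Ts\big).\tag{8}$$

For $i\in\bar\beta$, the $i$th summand is $w_ia_i't_i'/a_i^2$. It equals $w_ja_j'/a_j^2$ when $i=j$. Otherwise its absolute value is at most $C|a_i'|a_i^{-2/3}$, by (6). For $i\notin\bar\beta$, the number $a_i$ stays away from zero, so the summand is $O(\|d\|/a_j)$ by (7). The three terms of (8) outside the sum are also $O(\|d\|/a_j)$. Multiplying (8) by the bounded quantity $a_j$, and using $\|d\|\le\|z'\|+Ct^{-1/2}$, we arrive at

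$$-w_j\,(\log a_j)'\le C\Big(\|z'\|+t^{-1/2}+\sum_{i\in\bar\beta\setminus\{j\}}\big|(a_i^{1/3})'\big|\Big).\tag{9}$$

The right-hand side is integrable near $0$ by (2).

Suppose now that $\min\{\bar v_j,\bar w_j\}<0$. Then $\pi_j<0$ for small $t$. Since $a_j\ge b_j$, we have $w_j\le v_j<0$, and so $\bar w_j<0$. The function $a_j$ is positive and monotone and tends to zero as $t\downarrow0$. Thus $(\log a_j)'$ is nonnegative and not integrable near $0$. This contradicts (9). □

We call a sequence $\varepsilon^k\to0$ of positive vectors *rotating* if for every $j$ there is an infinite index set $K_j$ such that

$$\varepsilon_i^k=o\big((\varepsilon_j^k)^3\big)\quad\text{as }k\to\infty\text{ in }K_j,\qquad\text{for all }i\ne j.$$

This can be arranged without any knowledge of the problem. For any $\tau_k\downarrow0$ one may take

$$\varepsilon_i^k=\tau_k\ \ \text{if }i\equiv k\pmod m,\qquad\varepsilon_i^k=\tau_k^4\ \ \text{otherwise}.\tag{10}$$

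**Theorem 3.1** *Let $\{\varepsilon^k\}$ be rotating, and let $z^k$ be a $\delta_k$-second-order point of $\mathrm P^{\varepsilon^k}$ with $\delta_k=o(\|\varepsilon^k\|)$. Suppose that $z^k\to\bar z$, that the LICQ holds at $\bar z$, and that the data are tame at $\bar z$. Then $\bar z$ is strongly stationary, and hence B-stationary, for* P.

**Proof.** The multipliers converge by Lemma 3.2. For each $j\in\bar\beta$, apply Lemma 3.4 to the subsequence $K_j$. □

We come to the main theorem, in which only the variables $x^k$ are required to converge.

**Theorem 3.2** *Let* P *be in KKT form and let $\{\varepsilon^k\}$ be rotating. Let $(x^k,y^k)$ be a $\delta_k$-second-order point of $\mathrm P^{\varepsilon^k}$ with $\delta_k=o(\|\varepsilon^k\|)$. Suppose that $x^k\to\bar x$, that $Y(\bar x)$ is nonempty and bounded, and that the following conditions hold.*

(A1) *The LICQ holds at $(\bar x,\bar y)$ for each accumulation point $\bar y$ of $\{y^k\}$.*

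(A2) *The matrix $A_{\mathcal S}(x)$ has constant rank near $\bar x$.*

(A3) *$G_i(x^k)=O(y_i^k)$ for each $i\in\mathcal S\cap\mathcal Z$.*

(A4) *Either $f,G,g,c,A$ are tame at $\bar x$, or each pair $j$ is asymptotically weakly nondegenerate along $K_j$.*

*Then $(\bar x,y)$ is strongly stationary for every $y\in Y(\bar x)$, with a multiplier that does not depend on $y$. In particular, $\bar x$ is B-stationary for* M.

**Proof.** The point $\bar x$ is feasible for M. By Proposition 2.1(a), the sequence $\{y^k\}$ is bounded and accumulates only in $Y(\bar x)$. The $y$-components of the last inequality in (3) give

$$\|A(x^k)^T\mu^k-w^k\|\le\delta_k.\tag{11}$$

*Step 1: the limit of $w_i^k$ vanishes for $i\in\mathcal S$.* Consider any subsequence on which $y^k\to\bar y$. It satisfies (H), so along it $(v^k,w^k,\lambda^k,\mu^k)$ tends to the multiplier $(\bar v,\bar w,\bar\lambda,\bar\mu)$ of P at $(\bar x,\bar y)$. For $i\in\mathcal S$ we have, on this subsequence,

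$$\begin{aligned}w_i^k&=\frac{v_i^k\varepsilon_i^k}{2(y_i^k)^2}=O(\varepsilon_i^k)&&\text{if }\bar y_i>0,\\ w_i^k&\ge-C(\varepsilon_i^k)^{1/3}&&\text{if }\bar y_i=0.\end{aligned}\tag{12}$$

The first line comes from (3). In the second case $i\in\mathcal S\cap\mathcal Z$, so (A3) and Lemma 3.3(a) apply. It follows that $\bar w_i\ge0$ for $i\in\mathcal S$.

Let $\hat y\in Y(\bar x)$ have support $\mathcal S$. Since $\bar w^T\bar y=0$ and $\bar w=A(\bar x)^T\bar\mu$,

$$\bar w^T\hat y=\bar\mu^TA(\bar x)(\hat y-\bar y)=0.$$

Therefore

$$\bar w_i=0\qquad\text{for all }i\in\mathcal S.\tag{13}$$

*Step 2: one multiplier serves all of $Y(\bar x)$.* Let $y\in Y(\bar x)$. Then $y-\bar y$ is supported in $\mathcal S$ and lies in the kernel of $A(\bar x)$. By (A2), the orthogonal projector onto the kernel of $A_{\mathcal S}(x)$ is a $C^1$ function of $x$ near $\bar x$. Applying it to $y-\bar y$, we obtain a $C^1$ function $e$ with values in $\Re^m$ such that

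$$e(\bar x)=y-\bar y,\qquad A(x)e(x)=0,\qquad e_i(x)=0\ \ \text{for }i\notin\mathcal S.\tag{14}$$

Differentiate $\bar\mu^TA(x)e(x)=0$ at $\bar x$. The term containing the derivative of $e$ is $\sum_{i\in\mathcal S}\bar w_i\nabla e_i(\bar x)$, which vanishes by (13). Thus the gradient of $x\mapsto\bar\mu^TA(x)(y-\bar y)$ vanishes at $\bar x$. This means that $\nabla_xL$ has the same value at $(\bar x,y)$ and at $(\bar x,\bar y)$.

Moreover, $\nabla_yL$ does not depend on $y$, and $\bar w_iy_i=0$ for all $i$ by (13). So $(\bar v,\bar w,\bar\lambda,\bar\mu)$ is a multiplier of P at $(\bar x,y)$. By (A1), it is the only one at each accumulation point of $\{(x^k,y^k)\}$. Hence it does not depend on the subsequence chosen in Step 1.

*Step 3: the signs.* Fix $j\in\mathcal Z$. We must show that $\bar v_j,\bar w_j\ge0$. Take a subsequence of $K_j$ on which $y^k$ converges, and call its limit $\bar y$. On this subsequence $\delta_k=o(\varepsilon_j^k)$.

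If $\bar y_j=0$, then $j$ is biactive at $(\bar x,\bar y)$. The claim follows from Lemma 3.4 or Lemma 3.3(b), according to which alternative holds in (A4).

Suppose that $\bar y_j>0$. Then $j\in\mathcal S$, and $\bar w_j=0$ by (13). Some point of $Y(\bar x)$ has vanishing $j$th component. Moving it slightly toward $\hat y$ gives $y\in Y(\bar x)$ with support $\mathcal S$ and with $y_j<\bar y_j$. Let $e$ be as in (14) and put $e^k\equiv e(x^k)$. Then $e^k\to y-\bar y$, and (11) and (14) imply

$$\sum_{i\in\mathcal S}w_i^ke_i^k=O(\delta_k)=o(\varepsilon_j^k).\tag{15}$$

Consider $i\in\mathcal S\setminus\{j\}$. If $\bar y_i>0$, then $w_i^ke_i^k=O(\varepsilon_i^k)$ by (12). If $\bar y_i=0$, then $e_i^k\to y_i>0$, and (12) gives $w_i^ke_i^k\ge-C(\varepsilon_i^k)^{1/3}$ for large $k$. By the definition of $K_j$, we have $\liminf w_i^ke_i^k/\varepsilon_j^k\ge0$ in both cases. Dividing (15) by $\varepsilon_j^k$ and using the first line of (12) for the index $j$, we conclude that

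$$\frac{\bar v_j\,(y_j-\bar y_j)}{2\bar y_j^2}=\lim\frac{w_j^ke_j^k}{\varepsilon_j^k}\le0.$$

Since $y_j<\bar y_j$, this gives $\bar v_j\ge0$.

The set $\mathcal Z$ contains the biactive set of $(\bar x,y)$ for every $y\in Y(\bar x)$, so all these points are strongly stationary. Proposition 2.1(b) completes the proof. □

We comment on the assumptions. If $Y(\bar x)$ is a singleton, then $A_{\mathcal S}(\bar x)$ has full column rank and $\mathcal S\cap\mathcal Z=\emptyset$, so (A2) and (A3) hold automatically. Condition (A2) also holds when $A$ is constant or $A_{\mathcal S}(\bar x)$ has full row rank.

Condition (A3) is one half of asymptotic weak nondegeneracy. It is imposed only on the pairs whose lower-level multiplier can be both zero and positive. Since $v_i^kG_i(x^k)=w_i^ky_i^k$, Lemma 3.2 shows that it holds for the index $i$ if $\bar v_i\ne0$ at every accumulation point with $\bar y_i=0$.

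Condition (A1) requires the active $\nabla G_i$ to be independent with respect to the variables of both levels. Nonunique lower-level multipliers are therefore covered only when the lower-level constraints depend on the upper-level variables.

It is essential that $\{y^k\}$ be allowed to oscillate. Let $G(x)=x\in\Re^2$, $f=x_1+x_2$ and $h=y_1+y_2-1$. The minimizer of $\mathrm P^\varepsilon$ is

$$y_i=\frac{\sqrt{t_i}}{\sqrt{t_1}+\sqrt{t_2}},\qquad x_i=y_i\big(\sqrt{t_1}+\sqrt{t_2}\big)^2.$$

Under (10), $x^k$ tends to $0$, while $y^k$ approaches the two endpoints of $Y(0)$ alternately. Conditions (A1)–(A4) hold, although asymptotic weak nondegeneracy fails along the full sequence.

We close with three examples on the role of the hypotheses. The local minimizers of $\mathrm P^\varepsilon$ found in them approach points where the LICQ holds. For small $\varepsilon$ the active constraints of $\mathrm P^\varepsilon$ then have independent gradients, so these minimizers are $0$-second-order points.

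**Example 3.1** *Theorem 3.2 fails with a common parameter.* Consider the linear bilevel program that minimizes $19\eta_2-\xi$ subject to $\xi\le1$, where $\eta$ minimizes $2\eta_1+2\eta_2$ subject to

$$G(\xi,\eta)\equiv(\eta_1,\ \eta_1-\eta_2+\xi,\ \eta_2)\ge0.$$

The lower-level solution is $\eta=(\max\{-\xi,0\},0)$. So M amounts to minimizing $-\xi$, and its only B-stationary point has $\xi=1$.

The equations $h=0$ say that $y=(2-s,s,2+s)$ for some $s$. The map $G$ is a linear isomorphism, and $f=G_1-G_2+18G_3$. If all $t_i$ equal $t$, then $\mathrm P^\varepsilon$ reduces to minimizing

$$t\Big(\frac1{2-s}-\frac1s+\frac{18}{2+s}\Big),\qquad 0<s<2.$$

At $s=1$ the first derivative is $0$ and the second is $4t/3$. These strict local minimizers converge to $\bar x=0$, $\bar y=(1,1,3)$. The LICQ holds there and no index is biactive, so the theorem of [6] applies. The limit is even a local minimizer of P, because all nearby feasible points have $x=0$. Yet $\bar x$ is not B-stationary for M.

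For rotating parameters, Theorem 3.2 excludes the limit $\bar x=0$. Indeed, the LICQ holds at $(0,y)$ for all $y\in Y(0)$, the matrix $A$ is constant, and $\bar v=(1,-1,18)$ has no zero component.

The relaxation $G\ge0$, $y\ge0$, $G_iy_i\le t$ of [14] has the same defect as the common parameter. Change the objective to $\xi-3\eta_2=-G_1+G_2-2G_3$, so that M amounts to minimizing $\xi$. On the relaxed feasible set near $s=0$ we have $s\ge0$ and

$$f\ge-\frac t{2-s}-\frac{2t}{2+s}.$$

The right-hand side has derivative $t/4>0$ at $s=0$. Hence $s=0$, $G=(t/2,0,t/2)$ is a local minimizer. Its $x$-part again tends to $0$, which is not B-stationary for M.

**Example 3.2** *Theorem 3.1 fails with a common parameter, and also without tameness.* Let $z=(a,b)\in\Re^2\times\Re^2$, $G=a$, $H=b$ and

$$f=\tfrac12(3a_1^2-8a_1a_2+9a_2^2)-b_1+5b_2.$$

Substitute $b_i=t/a_i$. At $a_1=a_2=t^{1/3}$ the resulting function has zero gradient and the positive definite Hessian $\begin{pmatrix}1&-4\\-4&19\end{pmatrix}$. These strict local minimizers converge to the origin, where increasing $b_1$ is a feasible descent direction.

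Next let $m=1$, so that every sequence $\varepsilon^k\to0$ is rotating. Take $f=\psi(a)-b$, where $\psi(a)=e^{-1/a^2}\sin^2(1/a)$ and $\psi(0)=0$. This $C^\infty$ function $\psi$ has strict local minimizers $\alpha_k\downarrow0$. If $t^k\le\alpha_k^2$ is small enough, then $\psi(a)-t^k/a$ has a local minimizer within $\alpha_k/2$ of $\alpha_k$. The corresponding local minimizers of the smoothed problems tend to the origin, which is not B-stationary.

**Example 3.3** *Condition* (A3) *cannot be deleted.* Let $x\in\Re^4$, $G(x)=(x_1,x_2,x_3)$, $h=(y_1+y_2-1,\ y_3-x_4)$ and

$$f=-x_1+x_4+x_3^4+(x_2-x_3)^2.$$

The origin is not B-stationary for M, since $x_1$ can be increased with $y=(0,1,0)$. The data are polynomial, $A$ is constant, $Y(0)$ is bounded, and the LICQ holds at $(0,y)$ for all $y\in Y(0)$.

The feasible set of $\mathrm P^\varepsilon$ is parametrized by $x_2>t_2$ and $x_3>0$, and on it

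$$f=-t_1-\frac{t_1t_2}{x_2-t_2}+\Big[\frac{t_3}{x_3}+x_3^4+(x_2-x_3)^2\Big].$$

Put $\sigma=(t_3/4)^{1/5}$. Under (10) we have $t_2=o(\sigma)$ and $t_1t_2=o(t_3)$, so the second term is $o(\sigma^4)$ on the square $[\sigma/2,2\sigma]^2$. On the boundary of this square, the bracket exceeds its value at $(\sigma,\sigma)$ by at least a fixed positive multiple of $\sigma^4$. Hence, for all large $k$, problem $\mathrm P^{\varepsilon^k}$ has a local minimizer with $(x_2,x_3)$ inside the square. These minimizers satisfy $x^k\to0$ and all hypotheses of Theorem 3.2 except (A3).

## References

[1] E.G. Birgin and J.M. Martínez, "Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity," arXiv:2611.08404, 2026.

[2] V. DeMiguel, M.P. Friedlander, F.J. Nogales and S. Scholtes, "A two-sided relaxation scheme for mathematical programs with equilibrium constraints," *SIAM Journal on Optimization* 16 (2005) 587–609.

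[3] S. Dempe and J. Dutta, "Is bilevel programming a special case of a mathematical program with complementarity constraints?" *Mathematical Programming* 131 (2012) 37–48.

[4] S. Dempe and S. Franke, "Solution of bilevel optimization problems using the KKT approach," *Optimization* 68 (2019) 1471–1489.

[5] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal* 84 (1996) 497–540.

[6] M. Fukushima and J.-S. Pang, "Convergence of a smoothing continuation method for mathematical programs with complementarity constraints," in *Ill-posed Variational Problems and Regularization Techniques* (Springer, Berlin, 1999) 99–110.

[7] M. Halická, E. de Klerk and C. Roos, "On the convergence of the central path in semidefinite optimization," *SIAM Journal on Optimization* 12 (2002) 1090–1099.

[8] X.M. Hu and D. Ralph, "Convergence of a penalty method for mathematical programming with complementarity constraints," *Journal of Optimization Theory and Applications* 123 (2004) 365–390.

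[9] C. Kanzow, "Some noninterior continuation methods for linear complementarity problems," *SIAM Journal on Matrix Analysis and Applications* 17 (1996) 851–868.

[10] S. Lämmel and V. Shikhman, "Solving mathematical programs with complementarity constraints by disjunctive regularizations," arXiv:2605.29757, 2026.

[11] G.-H. Lin and M. Fukushima, "A modified relaxation scheme for mathematical programs with complementarity constraints," *Annals of Operations Research* 133 (2005) 63–84.

[12] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints* (Cambridge University Press, Cambridge, 1996).

[13] A. Nurkanović and S. Leyffer, "A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints," arXiv:2501.13835, 2025.

[14] S. Scholtes, "Convergence properties of a regularization scheme for mathematical programs with complementarity constraints," *SIAM Journal on Optimization* 11 (2001) 918–936.

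[15] K. Wang and L.T. Biegler, "Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints," arXiv:2603.23389, 2026.
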